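# On Minimax Rates for Distributional Inputs with Informative Bag Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

In two-stage sampling, each input distribution is observed through a bag of samples. The bag size $M$ is often random and may depend on the input and its label. We determine the cost of this dependence for a Gaussian kernel on kernel mean embeddings, with any bounded, continuous, nonconstant base kernel. For every law of $M$, every degree of dependence $\theta\in[0,1]$ and every number $N\ge2$ of bags, we find the minimax expected excess risk over the unit ball of the hypothesis space, in the worst case over convex Lipschitz losses, up to powers of $\ln N$. It is the sum of $\theta\,\mathbb E[M^{-1/2}]$ and a term that compares the upper tail of $M$ with the Kolmogorov widths of the feature map. The bag-size term of existing oracle inequalities is therefore nearly optimal under unrestricted dependence. For independent sizes with a fixed Pareto law, that term does not vanish, although polynomial rates are attainable. We also cover losses with Hölder derivative. Finally, we show that at fixed regularization, the sharp bag-size term in the stability-based generalization bound is $\mathbb E[1/M]$.

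## 1. Introduction

In learning with distributional inputs, a label $y$ is predicted from a probability distribution $Q$, and each training input is known only through a bag of $M$ samples. A standard example is a diagnosis based on repeated clinical measurements. Here the number of measurements is rarely fixed in advance. Patients who stay in hospital longer are measured more often, and the length of a stay depends on the patient's condition. The large bags are then the most accurate ones, but they do not represent the population. Biostatisticians call this *informative cluster size* (Hoffman et al., 2001).

Most of the theory concerns kernel ridge regression with equal bag sizes (Szabó et al., 2016; Bachoc et al., 2023), while Law et al. (2018) treat varying sizes by Bayesian modelling. Fiedler et al. (2024) analyze support vector machines (SVMs) with general convex losses. They prove oracle inequalities for unequal sizes $M_1,\dots,M_N$, and a generalization bound for random sizes that needs no independence between size and input. Fiedler (2026) obtains an oracle inequality that covers the hinge loss without discretizing the hypothesis space. For a Gaussian kernel on kernel mean embeddings (KMEs), all these oracle inequalities contain a term of order at least $\frac1N\sum_nM_n^{-1/2}$.

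This leaves two questions. *First*, is this average a property of the learning problem, or only of the SVM and its analysis? It is dominated by the small bags, and one might hope to correct their errors using a few large ones. *Second*, which functional of the law of $M$ belongs in the generalization bound? We know of no earlier lower bounds for either question.

**Contributions** We work throughout with a Gaussian kernel on KMEs. A parameter $\theta$ interpolates between independent sizes ($\theta=0$) and unrestricted dependence ($\theta=1$). For convex Lipschitz losses, we show that the minimax expected excess risk over the unit ball equals

$$\max_{1\le m\le N}\ \frac1{\sqrt m}\min\left\{1,\sqrt{\frac{d(m)}{N\,\mathbb P[M\ge m]}}\right\}\ +\ \theta\,\mathbb E\big[M^{-1/2}\big]$$

up to powers of $\ln N$. Here $d(m)$ is a dimension determined by the two kernels. The lower bound holds for each fixed pair of kernels, for the absolute loss, and against all learning methods. The upper bound is attained by a method that knows neither $\theta$, nor $d$, nor the law of $M$. We extend both bounds to classes of smoother losses. For the SVM generalization bound, we show that the correct functional is $\mathbb E[1/M]$.

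Several of our tools are borrowed. The risk estimator uses multilevel Monte Carlo (Heinrich, 1998; Giles, 2015) with antithetic differences (Bujok et al., 2015). This technique has been applied to nested stochastic optimization by Hu et al. (2021) and Şen et al. (2026), and Cesa-Bianchi et al. (2011) debias kernel methods using a random number of noisy copies. In these works the algorithm chooses the sample sizes. Our lower bound combines Assouad's method (Tsybakov, 2009) with moment matching (Cai & Low, 2011). Related minimax results for binomial mixtures are due to Vinayak et al. (2019) and, with unequal numbers of trials, to Lee & Kennedy (2026). They concern estimation of the mixing distribution.

**Outline** Section 2 describes the setup. Section 3 states the oracle inequality and the matching lower bound, Section 4 treats the generalization bound, and Section 5 concludes. The appendix contains the proofs for Section 3.

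## 2. Distributional Learning Setup

**Preliminaries** Let $\mathcal S$ be a Polish space and $\kappa$ a continuous, nonconstant kernel on it, normalized so that $\kappa(s,s)\le1$. Let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS). Fix $s_0,s_1\in\mathcal S$ with $v=\kappa(\cdot,s_1)-\kappa(\cdot,s_0)\ne0$. The KME of a distribution $Q$ is $\Pi Q=\int\kappa(\cdot,s)\,\mathrm dQ(s)$. The set $\mathcal X$ of all KMEs lies in the unit ball of $\mathcal H$. We write $\hat\Pi S$ for the KME of the empirical measure of a bag $S$. For $S\sim Q^{\otimes m}$, expanding the powers gives

$$\mathbb E\hat\Pi S=\Pi Q,\qquad \mathbb E\|\hat\Pi S-\Pi Q\|^2\le\frac1m,\qquad\mathbb E\|\hat\Pi S-\Pi Q\|^4\le\frac4{m^2}.\tag{1}$$

On $\mathcal H$ we use $k(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$, with RKHS $H_k$, canonical feature map $\Phi$, and balls $B_R=\{f:\|f\|_k\le R\}$. Differentiating $k$ shows that the first two derivatives of $t\mapsto\Phi(x+th)$ have squared norms $2\|h\|^2/\gamma^2$ and $12\|h\|^4/\gamma^4$. Hence

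$$\|\Phi(x+h)-\Phi(x)\|_k\le\frac{\sqrt2}{\gamma}\|h\|,\qquad\|\Phi(x+h)-\Phi(x)-\mathrm D\Phi(x)h\|_k\le\frac{\sqrt3}{\gamma^2}\|h\|^2.\tag{2}$$

The constants $c,C>0$ depend only on $\kappa$ and $\gamma$, and may change from line to line.

We measure the size of the hypothesis space by the Kolmogorov widths of $\Phi(\mathcal X)$. With $V$ ranging over subspaces of $H_k$, set

$$w_d=\inf_{\dim V\le d}\ \sup_{x\in\mathcal X}\operatorname{dist}(\Phi(x),V),\qquad d(m)=\min\{d\ge1:\ w_d^2\le d/m\}.$$

Since $w_d\le w_0=1$, we have $1\le d(m)\le m$.

**Statistical learning theory** Let $\mathcal Y=[-1,1]$. For $a\in[0,1]$, let $\mathbb L_a$ be the class of measurable losses $\ell:\mathcal Y\times\mathbb R\to\mathbb R_{\ge0}$ that are convex and 1-Lipschitz in the second argument, satisfy $\ell(y,0)\le1$, and whose right derivative obeys

$$|\ell'(y,t)-\ell'(y,t')|\le2|t-t'|^a.$$

We read $0^0=1$, so the last condition is void for $a=0$. **Throughout, $b=(1+a)/2$.**

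For $(Q,y)\sim P$, the risk is $\mathcal R_{\ell,P}(f)=\mathbb E\,\ell(y,f(\Pi Q))$, and the regularized risk is $\mathcal R_{\ell,P,\lambda}(f)=\mathcal R_{\ell,P}(f)+\lambda\|f\|_k^2$. As in Steinwart & Christmann (2008), we set $\mathcal R^{H_k*}_{\ell,P}=\inf_{H_k}\mathcal R_{\ell,P}$ and $A^{(2)}_{\ell,P}(\lambda)=\inf_{H_k}\mathcal R_{\ell,P,\lambda}-\mathcal R^{H_k*}_{\ell,P}$.

**Two-stage sampling setup** A *model* is a law $\bar P$ of $(Q,y,M)$, and $P$ denotes its $(Q,y)$-marginal. Given $(Q,y,M)$, the points $S_1,S_2,\dots$ are i.i.d. from $Q$. We observe $y$ and $S=(S_1,\dots,S_M)$. The data set $\mathcal D$ consists of $N\ge2$ independent such observations.

**Definition 2.1.** For a law $\mu$ on $\mathbb N_+$ and $\theta\in[0,1]$, the class $\mathcal P(\mu,\theta)$ consists of all models with $M\sim\mu$ and

$$\mathbb P[M=m\mid Q,y]\ge(1-\theta)\,\mu(m)\quad\text{almost surely, for every }m.$$

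In words, with probability $1-\theta$ the size is drawn from $\mu$ without regard to $(Q,y)$. The value $\theta=1$ imposes no restriction on the dependence, as in Section 4 of Fiedler et al. (2024). We study

$$\mathfrak M_a(N,\mu,\theta)=\sup_{\ell\in\mathbb L_a}\ \inf_{\mathcal L}\ \sup_{\bar P\in\mathcal P(\mu,\theta)}\Big\{\mathbb E\,\mathcal R_{\ell,P}(\mathcal L_{\mathcal D})-\inf_{f\in B_1}\mathcal R_{\ell,P}(f)\Big\}.$$

The infimum is over all measurable learning methods. They may know $\ell$, $\mu$ and $\theta$, and their output need not lie in $H_k$. Finally, put $G(m)=\mathbb P[M\ge m]$ and

$$\rho_N(m)=m^{-b}\min\left\{1,\sqrt{\frac{d(m)}{NG(m)}}\right\},\qquad\rho_N=\max_{1\le m\le N}\rho_N(m),$$

where the minimum equals 1 if $G(m)=0$. Note that $\rho_N\ge\rho_N(1)=N^{-1/2}$.

## 3. Oracle Inequalities

We first replace the empirical risk by a multilevel estimate. Let $J=\lfloor\log_2N\rfloor$ and $\Delta_0(f)=\ell(y,f(\kappa(\cdot,S_1)))$. For $1\le j\le J$, let $x'$ and $x''$ be the empirical KMEs of the two halves of $(S_1,\dots,S_{2^j})$. With $x=(x'+x'')/2$, set

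$$\Delta_j(f)=\ell(y,f(x))-\tfrac12\ell(y,f(x'))-\tfrac12\ell(y,f(x'')).$$

Let $\hat\Delta_j(f)$ be the average of $\Delta_j(f)$ over the bags of size at least $2^j$, or zero if there are none. Define $\hat{\mathcal R}(f)=\sum_{j=0}^J\hat\Delta_j(f)$.

**Theorem 3.1.** *For all $\ell\in\mathbb L_a$, $\bar P\in\mathcal P(\mu,\theta)$ and $R\ge1$,*

$$\mathbb E\sup_{f\in B_R}\big|\hat{\mathcal R}(f)-\mathcal R_{\ell,P}(f)\big|\le CR^{2b}\,\mathcal E,\qquad\mathcal E=(\ln N)^{3/2}\rho_N+\theta\,\mathbb E[M^{-b}].\tag{3}$$

*Consequently, $\mathfrak M_a(N,\mu,\theta)\le C\mathcal E$. Moreover, let $\lambda\in(0,1]$, and let $\hat f_\lambda$ minimize $\hat{\mathcal R}(f)+\lambda\|f\|_k^2$ over $B_{1/\sqrt\lambda}$ to within $1/N$. Then*

$$\mathbb E\,\mathcal R_{\ell,P,\lambda}(\hat f_\lambda)-\mathcal R^{H_k*}_{\ell,P}\le A^{(2)}_{\ell,P}(\lambda)+C\lambda^{-b}\mathcal E.$$

*Proof sketch.* The expectations of the $\Delta_j$ telescope. At level $m=2^j$, the correction has size $m^{-b}$ and effectively depends on $d(m)$ parameters. It is estimated from about $NG(m)$ bags, whose inputs and labels have a law within $\theta\,\mathbb P[M<m]$ of $P$ in total variation. The full proof is in Appendix B.1. □

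Our main result is that no method does better, apart from logarithmic factors.

**Theorem 3.2.** *For all $a,\theta\in[0,1]$, all laws $\mu$ and all $N\ge2$,*

$$\mathfrak M_a(N,\mu,\theta)\ge\frac{c}{(\ln N)^{7/2+2a}}\Big(\rho_N+\theta\,\mathbb E[M^{-b}]\Big),\tag{4}$$

$$\mathfrak M_a(N,\mu,\theta)\ge c\,\theta\,\sup_{m\ge1}m^{-6}\,\mathbb P[M\le m].\tag{5}$$

*For $a=0$, both bounds hold for the single loss $|y-t|$. Both also remain true if only models with $M$ conditionally independent of $y$ given $Q$ are admitted.*

For $a>0$, the proof uses a rescaled Huber loss whose scale may depend on $N$ and $\mu$. The theorem limits oracle inequalities as well: an inequality in expectation with remainder $\varepsilon$ bounds the excess risk over $B_1$ by $\lambda+\varepsilon$.

*Proof sketch.* We place short segments of distributions at $d(m)$ locations where functions in $B_1$ can be adjusted almost independently. On each segment, an unknown sign decides whether the prediction should move up or down by roughly $m^{-1/2}$. The sign enters through a finite difference of high order, so bags of size at most $m$ reveal almost nothing about it. If the perturbation acts on bags of all sizes, then $M$ is independent of $(Q,y)$, and the signs must be learned from the large bags. This gives $\rho_N(m)$. If it acts only on the small bags, its strength is limited by $\theta$, but the large bags now reveal nothing. The full proof is in Appendix B.2. □

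Under unrestricted dependence, the kernels drop out of the rate.

**Corollary 3.3.** *Up to constants and powers of $\ln N$, $\mathfrak M_a(N,\mu,1)$ equals $N^{-1/2}+\mathbb E[M^{-b}]$.*

*Proof.* If $G(m)\ge1/2$, then $\rho_N(m)\le\sqrt{2/N}$, because $d(m)\le m$. Otherwise $\rho_N(m)\le m^{-b}\le2\,\mathbb E[M^{-b}]$. Now apply Theorems 3.1 and 3.2, using $\rho_N\ge N^{-1/2}$. □

For $a=0$, this is the population version of the average in the oracle inequalities of Fiedler et al. (2024) and Fiedler (2026). For independent sizes, in contrast, the kernels matter.

**Example 3.4.** In each of the following cases, $d(m)=m^{p+o(1)}$. A proof is given in Appendix A.

1. For a Gaussian $\kappa$ on $[0,1]^D$, $p=0$.
2. For the Sobolev kernel $\kappa(s,s')\propto\sum_{j\in\mathbb Z}(1+j^2)^{-\tau}\cos(j(s-s'))$ on the circle, with $\tau>1/2$, $p=1/(2\tau)$.
3. For a Gaussian $\kappa$ on $\mathbb R^D$, $p=1$.

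**Corollary 3.5.** *Suppose that $d(m)=m^{p+o(1)}$ and $G(m)=m^{-\zeta}$ with $\zeta>0$. Then*

$$\mathfrak M_a(N,\mu,0)=N^{-\min\{1/2,\ b/(p+\zeta)\}+o(1)},\qquad\inf_N\mathfrak M_a(N,\mu,\theta)>0\quad\text{for every }\theta>0.$$

*Proof.* Up to a factor $N^{o(1)}$, $\rho_N(m)$ equals $\min\{m^{-b},m^{(p+\zeta)/2-b}N^{-1/2}\}$. This is largest at $m=1$ if $p+\zeta\le2b$, and at $m\asymp N^{1/(p+\zeta)}$ otherwise. The second claim follows from (5). □

For instance, take the absolute loss and independent sizes with $\mathbb P[M\ge m]=1/m$. Half of the bags are singletons on average, so the earlier oracle inequalities do not converge. Yet the minimax rates for the three kernels of Example 3.4 are $N^{-1/2}$, $N^{-\tau/(2\tau+1)}$ and $N^{-1/4}$, up to factors $N^{o(1)}$. Any fixed amount of dependence rules out convergence of the minimax risk to zero.

## 4. Stability-based Generalization Bound

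We return to the ordinary SVM. Let $\mathcal R_{\ell,\mathcal D}(f)=\frac1N\sum_n\ell(y_n,f(\hat\Pi S^{(n)}))$, and let $f_{\mathcal D,\lambda}$ minimize $\mathcal R_{\ell,\mathcal D}(f)+\lambda\|f\|_k^2$ over $H_k$. Theorem 4.2 of Fiedler et al. (2024) bounds its generalization gap with a second-stage term of order $\mathbb E[M^{-1/2}]$. In view of Corollary 3.3, one might expect this order to be sharp. It can be improved, because the bound is one-sided.

**Theorem 4.1.** *(i) Let $\ell\in\mathbb L_0$, $\bar P\in\mathcal P(\mu,1)$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$\mathcal R_{\ell,P}(f_{\mathcal D,\lambda})-\mathcal R_{\ell,\mathcal D}(f_{\mathcal D,\lambda})\le\frac{\sqrt3}{\gamma^2\sqrt\lambda}\,\mathbb E\Big[\frac1M\Big]+\frac1{\lambda N}+\Big(\frac2\lambda+1+\frac1{\sqrt\lambda}\Big)\sqrt{\frac{\ln(1/\delta)}{2N}}.$$

*(ii) Let $\ell$ be the absolute loss and $\lambda=1$. There is a law $P$ such that, for every $\mu$ and $\bar P=P\otimes\mu$, the left-hand side converges almost surely, as $N\to\infty$, to a limit of at least $c\,\mathbb E[1/M]$.*

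*Proof.* (i) We have $\|f_{\mathcal D,\lambda}\|_k\le\lambda^{-1/2}$, so its loss is at most $B=1+\lambda^{-1/2}$. The SVM is uniformly stable with $\beta_N=1/(\lambda N)$. For a $\beta_N$-stable method with loss in $[0,B]$, the risk under the training distribution exceeds the empirical risk by at most

$$\beta_N+(2N\beta_N+B)\sqrt{\ln(1/\delta)/(2N)}$$

with probability at least $1-\delta$ (Bousquet & Elisseeff, 2002; Mohri et al., 2018, Theorem 14.2 and Proposition 14.4). We apply this to the i.i.d. pairs $(\hat\Pi S^{(n)},y_n)$.

To pass from $\hat\Pi S$ to $\Pi Q$, we use unbiasedness of the embedding, as Bachoc et al. (2023) do for ridge regression. Write $\mathbb E'$ for expectation given $(Q,y,M)$. By (1) and (2), every $f\in H_k$ satisfies $|\mathbb E'f(\hat\Pi S)-f(\Pi Q)|\le\sqrt3\|f\|_k/(\gamma^2M)$. The Lipschitz property and Jensen's inequality give

$$\ell(y,f(\Pi Q))\le\mathbb E'\ell(y,f(\hat\Pi S))+\frac{\sqrt3\,\|f\|_k}{\gamma^2M}.$$

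Integrating proves (i).

(ii) Fix small $p,q>0$. Let $(Q,y)$ equal $(\delta_{s_0},-1)$ with probability $1-q$, and $((1-p)\delta_{s_0}+p\delta_{s_1},1)$ otherwise. Put

$$\hat u=\frac1N\sum_ny_n\Phi(\hat\Pi S^{(n)}),\qquad\tilde u=\mathbb E\hat u,\qquad u=\mathbb E[y\Phi(\Pi Q)].$$

For $y=\pm1$ we have $|y-t|\ge1-yt$, with equality when $|t|\le1$. Hence $f_{\mathcal D,1}=\hat u/2$. The gap is $\frac12\langle\hat u,\hat u-u\rangle$, which converges almost surely to $\frac12\langle\tilde u,\tilde u-u\rangle$.

Let $x_0=\kappa(\cdot,s_0)$, and let $\hat p$ be the fraction of points equal to $s_1$ in a bag with label 1. Set $W=\mathbb E(\hat p-p)^2=p(1-p)\mathbb E[1/M]$. Then $\tilde u-u=qe$, where $e=\mathbb E\Phi(x_0+\hat pv)-\Phi(x_0+pv)$, and $\|e\|_k\le CW$ by (2). Also $\|\tilde u+\Phi(x_0)\|_k\le2q$.

With $\phi(z)=\exp(-z^2\|v\|^2/\gamma^2)$, we have $-\langle\Phi(x_0),e\rangle=\phi(p)-\mathbb E\phi(\hat p)$. The quotient

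$$\frac{\phi(z)-\phi(p)-\phi'(p)(z-p)}{(z-p)^2}$$

extends continuously to $(p,z)\in[0,1]^2$ and is negative for $p=0$ and every $z$. For a small fixed $p>0$, it is therefore at most $-c$, uniformly in $z$. This gives $-\langle\Phi(x_0),e\rangle\ge cW$, so the limit is at least $\frac q2(c-2qC)W$. A small fixed $q$ completes the proof. □

*Remark 4.2.* Corollary 4.5 of Fiedler et al. (2024) is printed with $1/\mathbb E[\sqrt M]$ in place of $\mathbb E[M^{-1/2}]$, because the last equality in its proof identifies the two. Part (ii) shows that the printed version fails for nonconstant $M$. If $M$ is uniform on $\{1,K\}$, the limiting gap is at least $c/2$, whereas $1/\mathbb E[\sqrt M]\to0$ as $K\to\infty$. Their Theorem 4.2 is unaffected.

## 5. Conclusion

For Gaussian kernels on KMEs, we have determined how the law of the bag size and its dependence on the data govern the worst-case excess risk, up to logarithmic factors. Large bags can correct the errors of small ones to the extent that they represent the same population. For Lipschitz losses, the remaining cost is $\theta\,\mathbb E[M^{-1/2}]$, while the one-sided generalization bound pays only $\mathbb E[1/M]$.

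We have not determined the exact logarithmic factors or the optimal dependence on $\lambda$. The multilevel objective need not be convex, and we make no claim about the cost of minimizing it. Particular losses, such as the hinge loss, may permit faster rates than the worst case in their class. Nonlinear embeddings, including sliced Wasserstein embeddings, need a separate analysis.

## A. Additional Technical Background

**Gaussian processes** Besides symmetrization and contraction, we use two standard facts (Vershynin, 2018).

- *Sudakov–Fernique inequality.* If centered separable Gaussian processes satisfy $\mathbb E(X_f-X_{f'})^2\le\mathbb E(Y_f-Y_{f'})^2$ for all $f,f'$, then $\mathbb E\sup X_f\le\mathbb E\sup Y_f$.
- *Gaussian concentration.* If $F_1,\dots,F_K$ are $\varsigma$-Lipschitz functions of a standard Gaussian vector, then $\mathbb E\max_iF_i\le\max_i\mathbb EF_i+\varsigma\sqrt{2\ln K}$.

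**Separated inputs** The lower bound needs inputs at which function values can be prescribed cheaply. These inputs must also give mass to $s_0$ and $s_1$, so that their bags are noisy in the direction $v$. The first step below is the classical maximal-volume argument behind Auerbach's lemma.

**Lemma A.1.** *Let $m\ge1$ and $L\ge3$ be integers. Suppose either that $d=1$, or that $d=d(m)$, $m\le N$ and $2^L\ge8N^2e^{4/\gamma^2}$. Then there are distributions $Q_1,\dots,Q_d$ and functions $g_1,\dots,g_d\in H_k$ such that*

$$x_i=\Pi\Big[\big(1-\tfrac1L\big)Q_i+\tfrac1{2L}(\delta_{s_0}+\delta_{s_1})\Big]\quad\text{satisfy}\quad g_i(x_j)=\mathbb 1_{i=j},\qquad\sum_i\|g_i\|_k^2\le128m.$$

*Proof.* For $d=1$, take any $Q_1$ and $g_1=\Phi(x_1)$. For $d\ge2$, minimality of $d(m)$ gives $w_{d-1}^2\ge d/(2m)>0$. So $\Phi(\mathcal X)$ contains $d$ linearly independent vectors.

Choose $z_i=\Pi Q_i$ such that the determinant of $K=(k(z_i,z_j))_{i,j\le d}$ is at least half its supremum over $\mathcal X^d$. Let $V_i$ be the span of the $\Phi(z_j)$ with $j\ne i$. As a function of $z_i$, the determinant is proportional to $\operatorname{dist}(\Phi(z_i),V_i)^2$. This squared distance is therefore at least $w_{d-1}^2/2$, and

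$$\alpha^\top K\alpha\ge\frac d{4m}\|\alpha\|_\infty^2\qquad\text{for all }\alpha\in\mathbb R^d.$$

Let $\Lambda=\operatorname{diag}(e^{-\|z_i\|^2/\gamma^2})$, and let $E_n$ be the positive semidefinite matrix with entries $(2\langle z_i,z_j\rangle/\gamma^2)^n/n!$. With $\varrho=(1-1/L)^2$ and $K'=(k(x_i,x_j))_{i,j\le d}$, we have

$$K=\Lambda\Big(\sum_{n\ge0}E_n\Big)\Lambda,\qquad K'=\Lambda^\varrho\Big(\sum_{n\ge0}\varrho^nE_n\Big)\Lambda^\varrho.\tag{6}$$

The diagonal entries of $\Lambda^{\varrho-1}$ are at least 1, those of $\Lambda^\varrho$ are at most 1, and $\varrho^L\ge1/16$. The entries of $\sum_{n>L}E_n$ are bounded in absolute value by $2^{-L}e^{4/\gamma^2}\le1/(8N^2)$. Keeping only the terms $n\le L$ of $K'$, and using $dm\le N^2$, we obtain

$$\alpha^\top K'\alpha\ge\frac1{16}\Big(\frac d{4m}-\frac{d^2}{8N^2}\Big)\|\alpha\|_\infty^2\ge\frac d{128m}\|\alpha\|_\infty^2.$$

Thus the component of $\Phi(x_i)$ orthogonal to the other $\Phi(x_j)$ has squared norm at least $d/(128m)$. Dividing this component by its squared norm gives $g_i$. □

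**Widths of standard kernels**

*Proof of Example 3.4.* For the upper bounds, suppose that $\kappa(s,s')=\sum_ie_i(s)e_i(s')$ with $\sum_i\|e_i\|_\infty^q<\infty$ for some $q\in(0,2)$. Give $x=\Pi Q$ the coordinates $x^{(i)}=\int e_i\,\mathrm dQ$. Then $k(x,x')=\sum_{\mathbf n}F_{\mathbf n}(x)F_{\mathbf n}(x')$ on $\mathcal X$, where $\mathbf n$ ranges over finitely supported multi-indices and

$$F_{\mathbf n}(x)=e^{-\|x\|^2/\gamma^2}\prod_i\frac{(\sqrt2\,x^{(i)}/\gamma)^{n_i}}{\sqrt{n_i!}}.$$

Since $|x^{(i)}|\le\|e_i\|_\infty\le1$, we get $\sum_{\mathbf n}\sup_{\mathcal X}|F_{\mathbf n}|^q\le\prod_i(1+C_q\|e_i\|_\infty^q)<\infty$. The $n$-th largest of these suprema is therefore $O(n^{-1/q})$. Keeping the $d$ largest features gives $w_d^2=O(d^{1-2/q})$, and hence $d(m)=O(m^{q/2})$.

In case 1, the same expansion applied to $\kappa$ itself shows that every $q\in(0,2)$ is admissible. In case 2, the Fourier basis admits every $q\in(1/\tau,2)$. In case 3, we use $d(m)\le m$.

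For the lower bounds, take $2d$ points of $\mathcal S$ whose $\kappa$-Gram matrix has smallest eigenvalue $\omega$. By the term $n=1$ in (6), the $k$-Gram matrix of their Dirac embeddings has smallest eigenvalue at least $c\omega$. The squared distances of these $2d$ feature vectors from any $d$-dimensional subspace then sum to at least $cd\omega$. Hence $w_d^2\ge c\omega$.

In case 2, equispaced points give a circulant matrix. Each eigenvalue is $2d$ times the sum of the Fourier coefficients over one residue class modulo $2d$. So $\omega\ge cd^{1-2\tau}$ and $d(m)\ge cm^{1/(2\tau)}$. In case 3, widely separated points give $\omega\ge c$, and so $d(m)\ge cm$. □

## B. Proofs of the Upper and Lower Bounds

### B.1. Proof of Theorem 3.1

We define $\Delta_j$ for every bag by means of the whole sequence $S_1,S_2,\dots$, whether observed or not.

**Truncation** By (2) and the definition of $\mathbb L_a$, for $f\in B_R$ and $x,x+h\in\mathcal X$,

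$$\big|\ell(y,f(x+h))-\ell(y,f(x))-\ell'(y,f(x))\langle f,\mathrm D\Phi(x)h\rangle\big|\le CR^{2b}\|h\|^{2b}.\tag{7}$$

The sum $\sum_{j=0}^J\mathbb E\Delta_j(f)$ telescopes to $\mathbb E\,\ell(y,f(\hat\Pi(S_1,\dots,S_{2^J})))$. By (1) and (7), this differs from $\mathcal R_{\ell,P}(f)$ by at most $CR^{2b}2^{-Jb}\le CR^{2b}\rho_N$. At level zero, symmetrization and contraction give $\mathbb E\sup_{B_R}|\hat\Delta_0-\mathbb E\Delta_0|\le CR/\sqrt N$.

Now fix $j\ge1$, and write $m=2^j$, $d=d(m)$, $G=G(m)$ and $r=\|x'-x''\|$. The linear terms in (7) cancel in $\Delta_j$. Together with (1), this gives

$$\sup_{f\in B_R}|\Delta_j(f)|\le CR^{2b}r^{2b},\qquad\mathbb E[r^q\mid Q,y,M]\le Cm^{-q/2}\quad(0\le q\le4).\tag{8}$$

If $G=0$, then $\hat\Delta_j=0$, and the error at this level is at most $CR^{2b}m^{-b}=CR^{2b}\rho_N(m)$. From now on assume $G>0$.

**Selection bias** Let $\pi=\mathbb P[M\ge m\mid Q,y]$. Summing the inequality of Definition 2.1 over the sizes at least $m$, and over those below $m$, gives $(1-\theta)G\le\pi\le(1-\theta)G+\theta$. So $\pi=(1-\theta)G+\theta\pi'$ for some $\pi'\in[0,1]$ with mean $G$.

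Since $|\pi'-G|\le\pi'(1-G)+(1-\pi')G$, we have $\mathbb E|\pi/G-1|\le2\theta(1-G)$. Given $(Q,y)$, the variable $\Delta_j(f)$ is independent of $M$. Therefore (8) yields

$$\big|\mathbb E[\Delta_j(f)\mid M\ge m]-\mathbb E\Delta_j(f)\big|\le CR^{2b}\,\theta\,m^{-b}\,\mathbb P[M<m].$$

These terms sum over $j$ to at most $CR^{2b}\theta\,\mathbb E[M^{-b}]$, because $\sum_j2^{-jb}\mathbb 1_{M<2^j}\le CM^{-b}$.

**Fluctuations** Condition on which bags have size at least $m$, and let $n$ be their number. These bags are i.i.d. from the conditional law given $M\ge m$. We claim that

$$\mathbb E\sup_{f\in B_R}\big|\hat\Delta_j(f)-\mathbb E[\Delta_j(f)\mid M\ge m]\big|\le CR^{2b}m^{-b}\min\left\{1,\sqrt{\frac{d\ln(2m)}{n+1}}\right\}.\tag{9}$$

The bound with 1 in place of the minimum follows from (8), and this also settles $n=0$.

For $n\ge1$, index the selected bags by $i$, and put $X_f=\sum_i\xi_i\Delta_j^{(i)}(f)$ with independent standard Gaussians $\xi_i$. As $X_0=0$, Gaussian symmetrization bounds the left side of (9) by $\frac Cn\mathbb E\sup_{B_R}X_f$. We now also condition on the bags themselves.

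Let $f,f'\in B_R$ and $\varphi=f-f'$. Differentiating $\Delta_j$ almost everywhere along the segment from $f'$ to $f$ gives

$$|\Delta_j(f)-\Delta_j(f')|\le|\langle\varphi,e\rangle|+C(Rr)^a\big(|\varphi(x')|+|\varphi(x'')|\big).$$

Here $e=\Phi(x)-\frac12\Phi(x')-\frac12\Phi(x'')$ has norm at most $Cr^2$. The increments of $X_f$ are thus dominated in mean square by those of $Y_f=\sqrt3\langle f,Z_1+Z_2\rangle$, where

$$Z_1=\sum_i\xi_ie_i,\qquad Z_2=C\sum_i(Rr_i)^a\big(\xi_i'\Phi(x_i')+\xi_i''\Phi(x_i'')\big),$$

and all the Gaussians are independent.

Choose $V$ of dimension at most $d$ with $\sup_{\mathcal X}\operatorname{dist}(\Phi(x),V)\le2\sqrt{d/m}$. Partition $B_R$ into at most $(3\sqrt m)^d$ cells whose projections onto $V$ have diameter at most $2R/\sqrt m$. On each cell, the Sudakov–Fernique inequality gives

$$\begin{aligned}\mathbb E\sup X_f&\le CR\;\mathbb E\big[\|Z_1\|_k+m^{-1/2}\|Z_2\|_k+\operatorname{dist}(Z_2,V)\big]\\&\le CR^{2b}\Big[\Big(\sum_ir_i^4\Big)^{1/2}+\sqrt{d/m}\,\Big(\sum_ir_i^{2a}\Big)^{1/2}\Big].\end{aligned}$$

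By (8) and Gaussian concentration, taking the maximum over cells adds at most $CR^{2b}(\sum_ir_i^{4b})^{1/2}\sqrt{d\ln(2m)}$. Integrating over the bags with (8) gives $\mathbb E\sup_{B_R}X_f\le CR^{2b}m^{-b}\sqrt{nd\ln(2m)}$, which proves (9).

**Finishing** The number $n$ is binomial with parameters $N$ and $G$, so $\mathbb E[1/(n+1)]\le1/(NG)$. By Jensen's inequality, the average of (9) over $n$ is at most $CR^{2b}\sqrt{\ln N}\,\rho_N(m)$. Summing over the $J\le C\ln N$ levels proves (3).

An approximate minimizer loses at most twice the uniform deviation plus $1/N$. It can be chosen measurably from a countable dense subset of the ball. The remaining claims follow with $R=1$ and $R=\lambda^{-1/2}$, since $\ell(y,0)\le1$ places the minimizer of $\mathcal R_{\ell,P,\lambda}$ in $B_{1/\sqrt\lambda}$. □

### B.2. Proof of Theorem 3.2

Fix $m$, $d$ and an odd $L\ge3$ as in Lemma A.1, and take $Q_i,x_i,g_i$ from that lemma. Fix also $\eta\in[0,1/2]$ and a set of sizes $A\subseteq\mathbb N_+$. These parameters are chosen in Step 5.

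**Step 1: The models** Let $z_0=2v/\|v\|$ and $f_0=\frac12k(\cdot,z_0)$. For $x\in\mathcal X$, the derivative of $f_0$ in the direction $v$ satisfies

$$\partial_vf_0(x)=\gamma^{-2}\langle z_0-x,v\rangle\,k(x,z_0)\ge\gamma^{-2}\|v\|e^{-9/\gamma^2}.$$

Set $\epsilon=c_0/(L^2\sqrt m)$ and $h_i=\epsilon/\partial_vf_0(x_i)$. The constant $c_0\le1/12$ depends only on $\kappa$ and $\gamma$, and we take it small enough that $h_i\le1/(16L^2\sqrt m)$. For real $|t|\le3L$,

$$Q_{i,t}=\big(1-\tfrac1L\big)Q_i+\big(\tfrac1{2L}-th_i\big)\delta_{s_0}+\big(\tfrac1{2L}+th_i\big)\delta_{s_1}$$

is then a probability distribution, with KME $x_{i,t}=x_i+th_iv$.

Let $\nu$ be the law of a sum of $L$ independent random signs. For odd $\xi$, put $\chi(\xi)=(-1)^{(\xi-1)/2}$. The weights $\nu\chi$ form a finite difference of order $L$, so

$$\sum_\xi\nu(\xi)\chi(\xi)F(\xi)=0\quad\text{for every polynomial }F\text{ of degree less than }L.\tag{10}$$

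Let $T$ be the set of the $2L+1$ even integers in $[-2L,2L]$. For $\sigma\in\{\pm1\}^d$, draw $i\in\{1,\dots,d\}$, $t\in T$, $\xi$ and $M$ with joint probabilities

$$\frac{\nu(\xi)\,\mu(M)}{d\,(2L+1)}\Big(1+\eta\,\sigma_i\,\chi(\xi)\,\mathbb 1_{|t+\xi|\le L}\,\mathbb 1_{M\in A}\Big).\tag{11}$$

Define $\bar P_\sigma$ by $Q=Q_{i,t}$ and $y=f_0(x_i)+\epsilon(t+\xi)\in[-1,1]$.

For each $\xi$, exactly $L+1$ values $t\in T$ satisfy $|t+\xi|\le L$. By (10), formula (11) therefore defines a probability law with $M\sim\mu$. Given $(i,t,\xi)$, the law of $M$ is at least $\min\{1-\eta,(1+\eta)^{-1}\}\mu=(1-\eta)\mu$. Hence $\bar P_\sigma\in\mathcal P(\mu,\eta)$. If $A=\mathbb N_+$, then $\bar P_\sigma\in\mathcal P(\mu,0)$.

**Step 2: The risk** Take the absolute loss for now. Put $\bar\eta=\eta\,\mu(A)$ and

$$\beta_t=\sum_{\xi:\,|t+\xi|\le L}\nu(\xi)\chi(\xi)\operatorname{sgn}\xi,\qquad\beta=\sum_\xi\nu(\xi)\chi(\xi)\operatorname{sgn}\xi=2^{1-L}\binom{L-1}{(L-1)/2}.$$

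Then $\beta\ge(2L)^{-1/2}$ and $\nu(1)=\beta L/(L+1)$. On either side of zero, the terms of $\beta_t$ alternate in sign and decrease in size. Consequently,

$$|\beta_t|\le2\nu(1)\le2\beta,\qquad\frac1{2L+1}\sum_{t\in T}\beta_t=\frac{L+1}{2L+1}\,\beta\ge\frac\beta2.\tag{12}$$

Describe a predictor $f$ by its offsets $z_{i,t}=(f(x_{i,t})-f_0(x_i))/\epsilon-t$. Its loss is $\epsilon|\xi-z_{i,t}|$.

For fixed $(i,t)$, consider the contribution to the risk as a function of $z_{i,t}$, omitting the factor $\epsilon/(d(2L+1))$. This function is convex and has slope $-\bar\eta\sigma_i\beta_t$ on $(-1,1)$. At each of $\pm1$, the slope jumps by at least $2(1-\bar\eta)\nu(1)\ge\bar\eta|\beta_t|$. Clipping the offsets to $[-1,1]$ therefore cannot increase the risk. For offsets in $[-1,1]$, the risk equals

$$\text{const}_\sigma-\epsilon\bar\eta\,\Gamma_\sigma(z),\qquad\Gamma_\sigma(z)=\frac1{d(2L+1)}\sum_{i,t}\sigma_i\beta_tz_{i,t}.\tag{13}$$

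**Step 3: Comparison with the unit ball** Let $\sigma$ be uniform, and put $g_\sigma=\frac\epsilon4\sum_i\sigma_ig_i$. By Lemma A.1, $\mathbb E_\sigma\|g_\sigma\|_k^2\le8c_0^2/L^4$. By Markov's inequality, the event $\Omega=\{\|g_\sigma\|_k\le6c_0/L^2\}$ has probability at least $3/4$.

The function $f_\sigma=f_0+\mathbb 1_\Omega\,g_\sigma$ lies in $B_1$. By (2) and $h_i\le C\epsilon$, its offsets $z^\sigma$ satisfy, for all real $|t|\le3L$,

$$\big|z^\sigma_{i,t}-\tfrac14\sigma_i\mathbb 1_\Omega\big|\le CL^2\epsilon+Cc_0/L\le Cc_0.$$

Decrease $c_0$ so that the right side is at most $1/64$. Then (12) gives

$$\mathbb E_\sigma\Gamma_\sigma(z^\sigma)\ge\frac34\cdot\frac14\cdot\frac\beta2-\frac{2\beta}{64}=\frac\beta{16}.$$

Let $\mathrm{TV}$ be the largest total variation distance between the laws of $\mathcal D$ under two sign vectors that differ in one coordinate. Let $\hat z$ be the clipped offsets of any learning method. Pairing sign vectors that differ only at $i$ gives $|\mathbb E[\sigma_i\hat z_{i,t}]|\le\mathrm{TV}$. Hence $\mathbb E\,\Gamma_\sigma(\hat z)\le2\beta\,\mathrm{TV}$. If $\mathrm{TV}\le1/64$, then by (13) the average excess risk over $f_\sigma$ is at least $\epsilon\bar\eta\beta/32$.

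For $a>0$, use the loss $\epsilon^a\psi(y-\cdot)$, where $\psi(u)=|u|$ for $|u|\ge\epsilon/2$ and $\psi(u)=u^2/\epsilon+\epsilon/4$ otherwise. This loss belongs to $\mathbb L_a$. We have $\psi(u)\ge|u|$ everywhere, with equality at the residuals of $f_\sigma$, since $|z^\sigma_{i,t}|<1/2$. The preceding bound therefore holds with an extra factor $\epsilon^a$.

In summary, if $\mathrm{TV}\le1/64$, every method has average excess risk at least

$$c\,\eta\,\mu(A)\,m^{-b}L^{-5/2-2a}.\tag{14}$$

**Step 4: The information in a bag** Let $\sigma$ and $\sigma'$ differ only at $i$. The sizes have the same law under both models, so we condition on them. A bag whose size is outside $A$ has the same law under both.

Next consider a bag of size $n\le m$ with $n\in A$. Reveal its group index and $r=t+\xi$. For each point, reveal also which of the three mixture components produced it. The actual observation can be simulated from this information without knowing $\sigma$.

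Let $\pi_t=(1-\frac1L,\frac1{2L}-th_i,\frac1{2L}+th_i)$ be the law of a component. The two laws of the revealed information differ only on group $i$ and for $|r|\le L$. For each such $r$, their difference is

$$\pm\frac{2\eta}{d(2L+1)}\,D_r,\qquad D_r=\sum_\xi\nu(\xi)\chi(\xi)\,\pi_{r-\xi}^{\otimes n}.$$

Summing over the three components gives $\sum\pi_t\pi_{t'}/\pi_0=1+4Lh_i^2tt'$. By the Cauchy–Schwarz inequality, the binomial theorem and (10),

$$\begin{aligned}\|D_r\|_1^2&\le\sum_{j=0}^n\binom nj(4Lh_i^2)^j\Big(\sum_\xi\nu(\xi)\chi(\xi)(r-\xi)^j\Big)^2\\&\le\sum_{j=L}^n\Big(\frac{36e\,mL^3h_i^2}{j}\Big)^j\le\sum_{j\ge L}4^{-j}.\end{aligned}$$

Here we used $\binom nj\le(em/j)^j$, $|r-\xi|\le3L$ and $mh_i^2\le1/(256L^4)$. Such a bag therefore contributes at most $2^{-L}$ to the total variation distance, and exactly zero if $m<L$.

For a bag of size greater than $m$, reveal $(i,t,\xi)$. By (11), the $\chi^2$-divergence is at most $4\eta^2/(d(1-\eta))\le8\eta^2/d$, and this also bounds the Kullback–Leibler divergence. The expected number of these bags is at most $NG(m)$. Pinsker's and Jensen's inequalities now give

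$$\mathrm{TV}\le N2^{-L}+2\eta\sqrt{NG(m)/d}.\tag{15}$$

The first term can be omitted if $m<L$, and the second if $A\subseteq\{1,\dots,m\}$.

**Step 5: Choice of parameters** Let $L_N\le C\ln N$ be the smallest odd integer with $2^{L_N}\ge256N^2e^{4/\gamma^2}$.

*(a)* For $m\le N$, take $L=L_N$, $d=d(m)$, $A=\mathbb N_+$ and $\eta=\frac1{256}\min\{1,\sqrt{d/(NG(m))}\}$. The models have independent sizes, and (15) gives $\mathrm{TV}\le1/64$. By (14),

$$\mathfrak M_a\ge cL_N^{-5/2-2a}\rho_N(m).$$

*(b)* For any $m$, take $L=L_N$, $d=1$, $A=\{1,\dots,m\}$ and $\eta=\theta/2$. The models lie in $\mathcal P(\mu,\theta)$, and $\mathrm{TV}\le N2^{-L}\le1/64$. Hence

$$\mathfrak M_a\ge cL_N^{-5/2-2a}\,\theta\,m^{-b}\,\mathbb P[M\le m].$$

A dyadic decomposition gives

$$\mathbb E[M^{-b}]\le\sqrt{2/N}+2\sum_{j=0}^J2^{-jb}\,\mathbb P[M\le2^j].$$

Since $\rho_N\ge N^{-1/2}$, cases (a) and (b) together prove (4).

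*(c)* Repeat (b) with the odd number $L\in\{m+2,m+3\}$. Now $\mathrm{TV}=0$ for every $N$. As $b+5/2+2a\le6$, the bound (14) proves (5).

**Step 6: Sizes that depend only on the input** The models in (a) already have the required conditional independence. We modify those in (b) and (c), where $d=1$. Fix a learning method and clip its predictions to $[-1,1]$, which cannot increase its loss.

First give each bag an independent uniform $U\in[0,1)$. Replace $t$ by $t+U$ in the definitions of $Q$, $y$ and the offsets, leaving (11) unchanged. Steps 2 and 3 remain valid after averaging over $U$. In Step 4, reveal $U$ as well. The only change is that $r-\xi$ becomes $r+U-\xi$, which is still bounded by $3L$. So (14) holds for these models.

Now let $\Xi$ map the uniform law on $[0,1)$ to $\nu$. For $K\in\mathbb N_+$, multiply the density of each model by

$$\omega_K(U,\xi)=\frac{\mathbb 1\{\xi=\Xi(KU\bmod1)\}}{\nu(\xi)}.$$

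This preserves both the law of $(t,\xi,M)$ and the conditional law of $M$ given $(U,t,\xi)$. The new models therefore lie in $\mathcal P(\mu,\theta)$. In them, $Q$ determines $t+U$, and hence $t$, $U$, $\xi$ and $y$. In particular, $M$ and $y$ are conditionally independent given $Q$.

Consider the $N$ training examples and one test example. For fixed values of their $\xi$'s, the product of their weights $\omega_K$ is a fixed bounded periodic function of mean one, evaluated at $K(U_1,\dots,U_{N+1})$. By the Riemann–Lebesgue lemma, it converges weak-$*$ to 1 in $L^\infty([0,1]^{N+1})$ as $K\to\infty$.

The expected losses of the method and of $f_\sigma$ are integrals of bounded measurable functions against these weights. They therefore converge to their values in the unweighted models. Taking the supremum over $K$ recovers (14), which completes the proof. □
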